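# The Exact RT-Dimension of Stars and Connected Sets in Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive teaching dimension (RTD) of the connected sets of a graph is known to be $\ell$ or $\ell+1$, where $\ell$ is the maximum leaf number. We determine, for every graph, which value is taken. For a connected graph, it is $\ell+1$ exactly if the treewidth or the size of some minimal separator equals $\ell$, and this can be decided in polynomial time although $\ell$ itself is NP-hard to compute. For disconnected graphs there is exactly one further cause, described by a guarding game on minimum connected dominating sets. It follows that the inequality $\mathrm{RTD}\le\mathrm{VCD}$, stated in [14] for the connected sets of an arbitrary graph, holds for connected graphs and in VC-dimension at most $3$, but has counterexamples in every VC-dimension $d\ge4$. We also determine the RTD of the stars of every graph.

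## 1 Introduction

In the model of recursive teaching [16], a teacher identifies the concepts of a class $\mathcal C$ one after another by labeled examples, and a concept need only be distinguished from those not yet treated. The number of examples required per concept is the RT-dimension $\mathrm{RTD}(\mathcal C)$. Simon and Zilles [15] asked whether it is at most linear in the VC-dimension $\mathrm{VCD}(\mathcal C)$. Two recent preprints [3, 7] give a negative answer, matching the quadratic upper bound of [8]. For structured classes, however, the two parameters are often very close [4].

Two such classes are $\mathcal C_{star}(G)$ and $\mathcal C_{con}(G)$, the stars and the connected vertex sets of a graph $G$. Let $\Delta(G)$ be the maximum degree and $\ell(G)$ the maximum leaf number. Kranakis, Krizanc, Ruf, Urrutia and Woeginger [10] located the two VC-dimensions in $\{\Delta,\Delta+1\}$ and $\{\ell,\ell+1\}$, respectively. Munaro [11] extended their study to $k$-connected sets. Simon [14], whose paper is our starting point, proved the same bounds for the RT-dimensions and showed by examples that both values occur. Criteria for the larger value of the VC-dimension are given in [10, 14]. The corresponding question about teaching does not seem to have been raised.

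> **Question:** Which graphs force the teacher to use the one extra example?

For stars, the answer is a local condition on twin vertices (Theorem 3.1). For connected sets, our main result (Theorem 3.9) says that the extra example is needed if and only if at least one of the following holds, where $\ell=\ell(G)$:

- **(S)** $G$ has a minimal separator of size $\ell$.
- **(T)** $G$ has treewidth $\ell$.
- **(D)** $G$ has two defendable components with maximum leaf number $\ell$.

Here a connected graph is *defendable* if guards placed on a minimum connected dominating set can answer every sequence of attacks on its vertices. In each round, one guard jumps to the attacked vertex, and the guards must again form a connected dominating set.

For a connected graph $G$, we obtain
$$
\mathrm{RTD}(\mathcal C_{con}(G))=\max\{\ell(G),\ \mathrm{sep}(G)+1,\ \mathrm{tw}(G)+1\}, \tag{1}
$$
where $\mathrm{sep}(G)$ is the largest size of a minimal separator and $\mathrm{tw}(G)$ is the treewidth. There are two further consequences.

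- Theorem 3.17 of [14] asserts that $\mathrm{RTD}(\mathcal C_{con}(G))\le\mathrm{VCD}(\mathcal C_{con}(G))$ for every graph. This is false: two disjoint copies of $K_{3,3}$ have RT-dimension $5$ and VC-dimension $4$. The argument in [14] also has a gap for connected graphs (Remark 3.11). We prove the inequality for connected graphs and characterize the graphs that violate it. The bounds $\ell\le\mathrm{RTD}\le\ell+1$ of [14] are not affected.
- For connected graphs, exactly one inequality in the chain $\ell\le\mathrm{RTD}\le\mathrm{VCD}\le\ell+1$ is strict. We show how to find out which one in polynomial time (Theorem 3.17), although each term of the chain is NP-hard to compute.

Section 2 collects definitions and known facts. Section 3 contains the results and their proofs, and ends with an open problem.

## 2 Definitions, Notations and Facts

We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$. Minimal and maximal members of a family of sets are understood with respect to inclusion.

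### 2.1 Graphs, Separators and Treewidth

Graphs are finite and simple and have at least one vertex. We identify a component with its vertex set. For a set $X$ of vertices, $\partial X$ is the set of vertices outside $X$ that have a neighbor in $X$, and $N[X]=X\cup\partial X$. The set $X$ is *connected* if it induces a connected subgraph, and *dominating* if $N[X]$ contains all vertices. We put
$$
\ell(G)=\max\{|\partial X| : X \text{ is nonempty and connected}\}.
$$
For a connected graph with at least three vertices, this is the largest number of leaves of a spanning tree [14, Corollary 3.9]. Our definition gives $\ell(K_1)=0$ and $\ell(K_2)=1$. In general, $\ell(G)$ is the maximum of $\ell(H)$ over the components $H$ of $G$.

A set $S$ is a *minimal separator* if $G-S$ has two distinct components $X,Y$ with $\partial X=\partial Y=S$. Let $\mathrm{sep}(G)$ be the largest size of such a set, or $-1$ if there is none. Clearly $\mathrm{sep}(G)\le\ell(G)$.

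Two sets $X,Y$ *touch* if $Y\cap N[X]\neq\emptyset$. A *bramble* is a family of nonempty connected sets that touch pairwise. Its *order* is the least size of a set that meets all its members.

**Theorem 2.1 ([12]).** *The largest order of a bramble in $G$ is $\mathrm{tw}(G)+1$.*

Call a set $\Omega$ of vertices *linked* if any two of its vertices are joined by a path that contains no further vertex of $\Omega$. Equivalently, any two nonadjacent vertices of $\Omega$ lie in $\partial P$ for some component $P$ of $G-\Omega$.

A *potential maximal clique* of $G$ is a maximal clique of some edge-minimal chordal supergraph of $G$ on the same vertex set. Let $\mathrm{pmc}(G)$ be the largest size of such a set. Every chordal supergraph has a clique of size $\mathrm{tw}(G)+1$, so $\mathrm{pmc}(G)\ge\mathrm{tw}(G)+1$.

**Theorem 2.2 ([1]).** *A set $\Omega$ is a potential maximal clique iff it is linked and no component $P$ of $G-\Omega$ satisfies $\partial P=\Omega$.*

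### 2.2 Concept Classes and VC-Dimension

A *concept class* $\mathcal C$ is a nonempty family of subsets of a finite domain. It *shatters* a set $S$ if every subset of $S$ has the form $C\cap S$ with $C\in\mathcal C$. The largest size of a shattered set is $\mathrm{VCD}(\mathcal C)$. A graph $G=(V,E)$ gives rise to two classes over $V$:
$$
\begin{aligned}
\mathcal C_{star}(G)&=\{C : x\in C\subseteq N[x]\text{ for some }x\in V\},\\
\mathcal C_{con}(G)&=\{C\subseteq V : C\text{ is empty or connected}\}.
\end{aligned}
$$
Remark 3.10 describes the effect of leaving out the empty set.

The next lemma is essentially the analysis of [10] and [14, Lemma 3.14], combined with Theorem 2.2.

**Lemma 2.3.** *The sets shattered by $\mathcal C_{con}(G)$ are the linked sets. Moreover,*
$$
\max\{\mathrm{sep}(G),\mathrm{tw}(G)\}+1\ \le\ \mathrm{VCD}(\mathcal C_{con}(G))=\max\{\ell(G),\mathrm{pmc}(G)\}\ \le\ \ell(G)+1 .
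$$

*Proof.* The two-element subsets of a shattered set show that it is linked. Conversely, a subset of a linked set with at least two elements is cut out by the union of the paths joining its pairs. Smaller subsets are concepts themselves.

Potential maximal cliques are linked, and so is $\partial X$ for each connected $X$. By Theorem 2.2, every linked set is of one of these two kinds. This gives the equality, and with it the bound for the treewidth.

Let $\Omega$ be linked and $u\in\Omega$. Let $X_u$ consist of $u$ and all components of $G-\Omega$ adjacent to $u$. Then $X_u$ is connected and
$$
\partial X_u=\Omega-u, \tag{2}
$$
so $|\Omega|\le\ell(G)+1$.

Finally, let $S$ be a minimal separator with components $X,Y$ as in the definition, and let $x\in X$. Two vertices of $S$ can be joined through $Y$, and $x$ can be joined to each of them through $X$. Hence $S+x$ is linked. ∎

### 2.3 Teaching Models

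A *teaching set* for $C$ in a class $\mathcal D$ is a set $T$ such that $C'\cap T\neq C\cap T$ for all $C'\in\mathcal D\setminus\{C\}$ [6, 13]. The elements of $T\cap C$ are its *positive examples*. Let $\mathrm{TD}_{min}(\mathcal D)$ be the least size of a teaching set for any member of $\mathcal D$. By [4],
$$
\mathrm{RTD}(\mathcal C)=\max_{\emptyset\neq\mathcal D\subseteq\mathcal C}\mathrm{TD}_{min}(\mathcal D),
$$
and the reader may take this as the definition.

The *cube* of a nonempty connected set $X$ is $Q(X)=\{C: X\subseteq C\subseteq N[X]\}$. All its members are connected.

**Remark 2.4.** Let $\mathcal D\subseteq\mathcal C_{con}(G)$.

1. If $C\in Q(X)\subseteq\mathcal D$, then every teaching set for $C$ in $\mathcal D$ contains $\partial X$. Indeed, changing the label of one vertex of $\partial X$ yields another member of the cube.
2. If $X$ is minimal among the nonempty members of $\mathcal D$ and $x\in X$, then $\partial X+x$ is a teaching set for $X$. Indeed, a connected set that meets $X$ and avoids $\partial X$ lies inside $X$.

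These two observations give the bounds $\ell(G)\le\mathrm{RTD}(\mathcal C_{con}(G))\le\ell(G)+1$ of [14, Theorem 3.13]. We also use the bounds $\Delta(G)\le\mathrm{RTD}(\mathcal C_{star}(G))\le\Delta(G)+1$ of [14, Theorem 3.2].

## 3 Exact Teaching Complexity of Classes Defined by Graphs

### 3.1 Stars as Concepts

Write $\Delta=\Delta(G)$. Following [14], we group the vertices of degree $\Delta$ into classes $V_1,\dots,V_m$ according to their closed neighborhoods. Let $N_i$ be the closed neighborhood shared by the vertices of $V_i$, and put $W_i=N_i\setminus V_i$. As noted in [14],
$$
\text{no } y\in W_i \text{ satisfies } W_i\subseteq N[y]. \tag{3}
$$
Such a vertex would also be adjacent to all of $V_i$, so that $N[y]=N_i$ and $y\in V_i$.

**Theorem 3.1.** *$\mathrm{RTD}(\mathcal C_{star}(G))=\Delta+1$ iff $W_i=W_j$ for some $i\ne j$.*

*Proof.* Suppose that $W_i=W_j$ with $i\neq j$. Let $\mathcal D$ be the union of the cubes $Q(\{x\})$ with $x\in V_i\cup V_j$. Assume that some $C\in\mathcal D$ has a teaching set $T$ of size at most $\Delta$. By symmetry, we may assume that $C\subseteq N_i$ and that $C$ meets $V_i$. By Remark 2.4, $T=N_i-x$ for every $x\in C\cap V_i$. Hence there is only one such $x$, and $C-x\subseteq W_i=W_j$. Any $y\in V_j$ lies outside $N_i$, so $C-x+y$ is another member of $\mathcal D$ that agrees with $C$ on $T$. This contradiction shows that $\mathrm{TD}_{min}(\mathcal D)>\Delta$.

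Now suppose that the sets $W_i$ are distinct, and assume that a subclass $\mathcal D$ has $\mathrm{TD}_{min}(\mathcal D)>\Delta$. A maximal member of $\mathcal D$ is a teaching set for itself. It therefore has size $\Delta+1$ and is one of the sets $N_j$. Among the indices with $N_i\in\mathcal D$, choose $i$ with $|W_i|$ as large as possible.

If $W_i\subseteq N_j\in\mathcal D$, then (3) gives $W_i\cap V_j=\emptyset$. Thus $W_i\subseteq W_j$, which forces $j=i$. Consequently every member of $\mathcal D$ that includes $W_i$ lies inside $N_i$. Let $C$ be minimal among these members. Then $W_i\cup(N_i\setminus C)$ is a teaching set for $C$. By (3), $W_i$ is not a star, so $C$ meets $V_i$. The teaching set therefore has size at most $\Delta$, a contradiction. ∎

### 3.2 Connected Sets as Concepts

Up to and including Lemma 3.8, $H$ is a connected graph with $n$ vertices and $\ell=\ell(H)$. A nonempty connected set $X$ is *tight* if $|\partial X|=\ell$. A *thread* is an induced path $p_1,\dots,p_t$, with $t\ge1$, whose inner vertices $p_2,\dots,p_{t-1}$ have degree $2$ in $H$.

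The first lemma rests on the usual way of growing a tree without losing leaves; compare [14, Lemma 3.8].

**Lemma 3.2.** *Let $X$ be tight.*

1. *Each $v\in\partial X$ has at most one neighbor outside $N[X]$. If it has one, then $X+v$ is tight. Otherwise $|\partial(X+v)|=\ell-1$.*
2. *If $C\supseteq X$ is connected, then there is a tight set $X'$ with $X\subseteq X'\subseteq C$ and $N[X']=N[C]$.*
3. *Every component of $H-N[X]$ is a thread.*

*Proof.*

1. The set $\partial(X+v)$ has size at most $\ell$. It consists of $\partial X-v$ and the neighbors of $v$ outside $N[X]$.

2. Let $X'$ be a maximal tight set between $X$ and $C$. Suppose that $z\in N[C]\setminus N[X']$. Take a path from $X'$ to $z$ whose vertices, except possibly $z$, lie in $C$. Its first vertex outside $N[X']$ is preceded by some $v\in C\cap\partial X'$. By the first assertion, $X'+v$ is tight, contrary to maximality.

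3. Let $P$ be such a component. Then $\emptyset\ne\partial P\subseteq\partial X$. Pick any $v\in\partial P$. It has a unique neighbor $p_1$ outside $N[X]$, and $X+v$ is tight with $N[X+v]=N[X]+p_1$. Apply the first assertion to $X+v$ and $p_1$, and continue in this way. We obtain $p_1,\dots,p_t$ such that, outside $N[X]\cup\{p_1,\dots,p_i\}$, the vertex $p_i$ has the single neighbor $p_{i+1}$ if $i<t$, and no neighbor if $i=t$. So $P$ is an induced path, and the only neighbor of $v$ in $P$ is an end of it. Since $v\in\partial P$ was arbitrary, $P$ is a thread. ∎

By the second assertion, every tight set extends to a dominating tight set. A dominating set $D$ satisfies $|\partial D|=n-|D|$. Hence the dominating tight sets are precisely the minimum connected dominating sets, and they have size $n-\ell$.

**Definition 3.3 (Defense).** A *defense* of $H$ is a nonempty family $\mathcal F$ of minimum connected dominating sets such that, for every $D\in\mathcal F$ and every vertex $v\notin D$, there is some $y\in D$ with $D+v-y\in\mathcal F$. If a defense exists, $H$ is *defendable*.

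This is a variant of eternal domination [2, 9]. Our guards must stay connected, their number is fixed at the static minimum, and $y$ need not be adjacent to $v$.

**Lemma 3.4.** *Let $H$ be defendable and not complete.*

1. *We have $n-\ell\ge2$, and every vertex has two nonadjacent neighbors.*
2. *If there are two tight sets that do not touch, then $\mathrm{sep}(H)=\ell$.*

*Proof.*

1. Every vertex $z$ lies in some member $D$ of a defense. If $n-\ell=1$, then every vertex is dominating and $H$ is complete. So $|D|\ge2$, and $z$ has a neighbor in $D$. If the neighbors of $z$ formed a clique, then $D-z$ would be a smaller connected dominating set.

2. Let $X,Y$ be the two sets. Then $Y$ is a subpath of a component $P=\{p_1,\dots,p_t\}$ of $H-N[X]$, which is a thread. We claim that $|\partial Y|\le|\partial P|$. For $t=1$ we have $Y=P$. For $t\ge2$, let $A$ and $B$ be the sets of neighbors outside $P$ of $p_1$ and $p_t$, respectively. They are nonempty by the first assertion and disjoint by Lemma 3.2(1). Now $\partial Y$ consists of $A$ or a single vertex on one side, and of $B$ or a single vertex on the other. Hence $|\partial Y|\le|A|+|B|=|\partial P|$, as claimed.

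   Since $Y$ is tight and $\partial P\subseteq\partial X$, we get $\partial P=\partial X$. Thus $\partial X$ is a minimal separator. ∎

We next show that defendability describes exactly when it is costly to teach with a positive example.

**Definition 3.5 (Resistant and Closed Families).** A nonempty family $\mathcal D$ of nonempty connected sets in $H$ is *resistant* if no member has a teaching set in $\mathcal D$ that has size at most $\ell$ and contains a positive example.

A family $\mathcal F$ of tight sets is *closed* if, for all $Y\in\mathcal F$ and $v\in\partial Y$, there is a set $Y'\in\mathcal F$ with
$$
v\in Y'\subseteq Y+v\quad\text{and}\quad N[Y']=N[Y+v]. \tag{4}
$$

Note that a defense is the same thing as a nonempty closed family of dominating sets.

**Lemma 3.6.** *If $\mathcal F$ is nonempty and closed, then $\bigcup_{Y\in\mathcal F}Q(Y)$ is resistant.*

*Proof.* Let $Y\in\mathcal F$ and $C\in Q(Y)$. Assume that $T$ is a teaching set for $C$ of size at most $\ell$ with a positive example $v$. By Remark 2.4, $T=\partial Y$. Choose $Y'$ as in (4). Then
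$$
Y'\subseteq Y+v\subseteq C\subseteq N[Y]\subseteq N[Y'],
$$
so $C\in Q(Y')$, and therefore $T=\partial Y'$ as well. But $v$ belongs to both $T$ and $Y'$, a contradiction. ∎

The following dichotomy is the main tool. We will apply it once to resistant families and once to brambles.

**Lemma 3.7.** *Let $\mathcal M$ be a nonempty family of tight sets, none of which includes another. Then at least one of the following holds.*

- **(A)** *$H$ is defendable, and $\mathcal M$ is contained in a resistant family.*
- **(B)** *There are a set $X\in\mathcal M$ and an induced path $u_0,\dots,u_j$ outside $X$, with $j\ge0$, in which $u_0$ and no other vertex has a neighbor in $X$. Moreover, the set $Z=X\cup\{u_0,\dots,u_j\}$ satisfies $|\partial Z|=\ell-1$ and includes no member of $\mathcal M$ other than $X$.*

*Proof.* Let $\mathcal F$ consist of all tight sets that include a member of $\mathcal M$.

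**Case 1:** $\mathcal F$ is closed. Lemma 3.6 provides the resistant family. By Lemma 3.2(2), $\mathcal F$ has dominating members, and by (4) they form a closed family. So (A) holds.

**Case 2:** For some $Y\in\mathcal F$ and $v\in\partial Y$, no $Y'\in\mathcal F$ satisfies (4). Then
$$
\text{no member of }\mathcal F\text{ inside }Y+v\text{ contains }v, \tag{5}
$$
because Lemma 3.2(2) would enlarge such a member to a suitable $Y'$.

Among the members of $\mathcal M$ inside $Y+v$, choose $X$ at the least distance from $v$ in the subgraph induced by $Y+v$. By (5), $v\notin X$. Take a shortest path from $X$ to $v$ in this subgraph, and let $u_0,\dots,u_j=v$ be its vertices outside $X$. They form an induced path in which only $u_0$ has a neighbor in $X$.

Put $X_i=X\cup\{u_0,\dots,u_{i-1}\}$. Then $u_i\in\partial X_i$, and for $i<j$ its neighbor $u_{i+1}$ lies outside $N[X_i]$. By Lemma 3.2(1), the sets $X_0,\dots,X_j$ are tight. By (5), $Z=X_j+v$ is not tight, so $|\partial Z|=\ell-1$.

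A member of $\mathcal M$ inside $Z$ contains no $u_i$, since it would then be closer to $v$ than $X$ is. It is thus a subset of $X$, and hence equal to $X$. So (B) holds. ∎

**Lemma 3.8.** *$H$ has a resistant family iff it is defendable. The minimal members of a resistant family are tight.*

*Proof.* A defense yields a resistant family by Lemma 3.6. Conversely, let $\mathcal D$ be resistant, and let $\mathcal M$ be the family of its minimal members. They are tight by Remark 2.4(2). It suffices to exclude alternative (B) of Lemma 3.7.

Assume (B). Every member of $\mathcal D$ inside $Z$ includes $X$. Being connected, it has the form $X\cup\{u_0,\dots,u_{i-1}\}$ with $0\le i\le j+1$. Let $C$ be the largest such member, with index $i$. Put $z=u_{i-1}$ if $i\ge1$, and take any $z\in X$ if $i=0$. A member of $\mathcal D$ that contains $z$ and avoids $\partial Z$ lies inside $Z$, and so equals $C$. Hence $\partial Z+z$ is a teaching set of size $\ell$ with a positive example, a contradiction. ∎

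We now return to arbitrary graphs and to the three conditions from the introduction.

**Theorem 3.9.** *Let $G$ be any graph and $\ell=\ell(G)$. Then $\mathrm{RTD}(\mathcal C_{con}(G))=\ell+1$ if at least one of the following conditions holds, and $\mathrm{RTD}(\mathcal C_{con}(G))=\ell$ otherwise:*

- **(S)** $\mathrm{sep}(G)=\ell$.
- **(T)** $\mathrm{tw}(G)=\ell$.
- **(D)** *$G$ has distinct defendable components $H_1,H_2$ with $\ell(H_1)=\ell(H_2)=\ell$.*

*Proof.* We first derive from each condition a subclass with $\mathrm{TD}_{min}>\ell$.

**Condition (S).** Let $|S|=\ell$, and let $X\neq Y$ be components of $G-S$ with $\partial X=\partial Y=S$. In the class $Q(X)\cup Q(Y)$, every teaching set contains $S$. But $S$ does not distinguish $X\cup L$ from $Y\cup L$ for any $L\subseteq S$.

**Condition (T).** By Theorem 2.1, there is a bramble $\mathcal M$ of order $\ell+1$. It lies in a single component $H$. Discarding its non-minimal members does not change the order, so we may assume that no member includes another.

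*Claim:* If a connected set $Z$ includes exactly one member $X$ of $\mathcal M$, then $|\partial Z|\ge\ell$.

*Proof of the Claim:* Every member of $\mathcal M$ touches $X$ and therefore meets $N[Z]$. If it avoids $\partial Z$, it lies inside $Z$ and equals $X$. Hence $\partial Z+x$ meets all members for any $x\in X$, and so has size at least $\ell+1$.

Taking $Z=X$, we see that $\ell(H)=\ell$ and that all members of $\mathcal M$ are tight. The claim also excludes alternative (B) of Lemma 3.7. So there is a resistant family $\mathcal D\supseteq\mathcal M$ in $H$.

Consider the class $\mathcal D\cup\{\emptyset\}$, a member $C$ of it, and a set $T$ with $|T|\le\ell$. If $T$ meets $C$, then $T$ is not a teaching set for $C$, because $\mathcal D$ is resistant. If $T$ avoids $C$, then two different concepts agree with $C$ on $T$: the empty set, and a member of $\mathcal M$ that avoids $T$.

**Condition (D).** Let $\mathcal D_1,\mathcal D_2$ be resistant families in $H_1,H_2$. Assume that some $C$, say in $\mathcal D_1$, has a teaching set $T$ of size at most $\ell$ in $\mathcal D_1\cup\mathcal D_2$. By resistance, $T$ avoids $C$. To exclude the members of $\mathcal D_2$, it must then contain a vertex of $H_2$. Replacing this vertex by a vertex of $C$ gives a teaching set for $C$ in $\mathcal D_1$ that contradicts resistance.

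**The converse.** Let $\mathcal D\subseteq\mathcal C_{con}(G)$ satisfy $\mathrm{TD}_{min}(\mathcal D)>\ell$. Then $|\mathcal D|\ge2$, so $\mathcal D$ has a nonempty member. For a component $H$, let $\mathcal D_H$ consist of the nonempty members of $\mathcal D$ inside $H$.

A teaching set in $\mathcal D_H$ with a positive example is also a teaching set in $\mathcal D$. So, whenever $\mathcal D_H\neq\emptyset$, Remark 2.4(2) gives $\ell(H)=\ell$, and $\mathcal D_H$ is resistant. By Lemma 3.8, $H$ is then defendable. If this happens for two components, (D) holds.

Suppose that it happens for just one component $H$. Let $\mathcal M$ be the family of minimal members of $\mathcal D_H$, all of which are tight. If two of them do not touch, then $H$ is not complete, and (S) holds by Lemma 3.4(2).

Otherwise $\mathcal M$ is a bramble. Fix $X\in\mathcal M$. Every member of $\mathcal D_H$ touches $X$, so $X$ is the only one that avoids $\partial X$. Since $\partial X$ is too small to be a teaching set in $\mathcal D$, we must have $\emptyset\in\mathcal D$. Every set that meets all members of $\mathcal M$ is a teaching set for $\emptyset$ in $\mathcal D$. Hence $\mathcal M$ has order at least $\ell+1$, and $\mathrm{tw}(G)\ge\ell$. Lemma 2.3 gives $\mathrm{tw}(G)\le\ell$, so (T) holds. ∎

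**Remark 3.10.** For the class $\mathcal C_{con}(G)\setminus\{\emptyset\}$, Theorem 3.9 holds with condition (T) deleted. The subclasses built from (S) and (D) do not contain $\emptyset$, and the last case of the converse requires $\emptyset\in\mathcal D$.

### 3.3 RT-Dimension versus VC-Dimension

**Remark 3.11.** When the VC-dimension equals $\ell$, the proof of [14, Theorem 3.17] teaches every connected set $X$ with $|\partial X|=\ell$ by the negative examples $\partial X$ alone. It requires $X$ to be preferred over all other concepts consistent with these examples. On the path $1,2,3,4,5$, the concept $\{2\}$ is then taught by $\{1,3\}$, and $\{4\}$ by $\{3,5\}$. Each is consistent with the examples for the other, so no preference order has the required property. The connected case of the next corollary therefore needs a new proof.

**Corollary 3.12.**

1. *If $G$ is connected, then (1) holds and $\mathrm{RTD}(\mathcal C_{con}(G))\le\mathrm{VCD}(\mathcal C_{con}(G))$.*
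2. *An arbitrary graph $G$ satisfies $\mathrm{RTD}(\mathcal C_{con}(G))>\mathrm{VCD}(\mathcal C_{con}(G))$ iff (D) holds and $\mathrm{pmc}(G)\le\ell(G)$.*

*Proof.* By Lemma 2.3, both $\mathrm{sep}(G)$ and $\mathrm{tw}(G)$ are at most $\ell$, and each of (S) and (T) forces the VC-dimension to be $\ell+1$. By the same lemma, the VC-dimension equals $\ell$ iff $\mathrm{pmc}(G)\le\ell$. Now apply Theorem 3.9. ∎

To find the VC-dimensions in which the inequality can fail, we need one more property of defendable graphs.

**Lemma 3.13.** *Let $H$ be defendable and not complete, with $n$ vertices, and put $k=n-\ell(H)$. Then $H$ has an induced cycle of length $k+2\ge4$.*

*Proof.* We know that $k\ge2$. Fix a defense $\mathcal F$. If $x\in D\in\mathcal F$ and $D-x$ is connected, then $D-x$ is not dominating. Hence some vertex outside $D$ has $x$ as its only neighbor in $D$. We call it a *private neighbor* of $x$.

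Start with any $D_0\in\mathcal F$ and a vertex $x_0\in D_0$ such that $D_0-x_0$ is connected. For $i=0,\dots,k-1$, let $x_{i+1}$ be a private neighbor of $x_i$ with respect to $D_i$, and choose $D_{i+1}=D_i+x_{i+1}-y_i\in\mathcal F$. We maintain the following invariant for $i\le k-1$: the set $D_i-x_i$ is connected, $x_0,\dots,x_i$ is an induced path inside $D_i$, and $x_1,\dots,x_i$ have no neighbors in $D_i$ off this path.

Since $D_{i+1}$ is connected, $y_i$ is none of $x_1,\dots,x_i$. If $i<k-1$, then $D_i$ has vertices off the path, so $y_i\neq x_0$ for the same reason, and the invariant persists. For $i=k-1$, we have $D_{k-1}=\{x_0,\dots,x_{k-1}\}$ and thus $y_{k-1}=x_0$. So $x_0,\dots,x_k$ is an induced path and $D_k=\{x_1,\dots,x_k\}$.

Let $x_{k+1}$ be a private neighbor of $x_k$ with respect to $D_k$. It differs from $x_0$, which is adjacent to $x_1\neq x_k$. Since $D_{k-1}$ dominates it, it is adjacent to $x_0$. Thus $x_0,\dots,x_{k+1}$ is an induced cycle. ∎

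**Theorem 3.14.** *A graph $G$ with $\mathrm{RTD}(\mathcal C_{con}(G))>\mathrm{VCD}(\mathcal C_{con}(G))=d$ exists iff $d\ge4$.*

*Proof.* For $d\ge4$, let $H=K_{3,d-1}$. Its minimum connected dominating sets are its edges, so $\ell(H)=d$. The edges form a defense: answer an attack with the guard on the same side. A set that omits at most one vertex of $H$ contains one whole side and two vertices of the other side, so it is not linked. For two disjoint copies of $H$, the VC-dimension is therefore $d$, while (D) gives RT-dimension $d+1$.

Conversely, assume that $G$ is such a graph with $d\le3$. Then $\ell(G)=d$, and $G$ has a defendable component $H$ with $\ell(H)=d$. Neither (S) nor (T) holds, by Lemma 2.3. In particular, $H$ is not complete. By Lemma 3.13, it has an induced cycle of length at least $4$ that misses exactly $d-2$ of its vertices.

If $d=2$, then $H$ is this cycle and (S) holds. If $d=3$, the remaining vertex $z$ has two nonadjacent neighbors on the cycle, by Lemma 3.4(1). Choose vertices $a,b$ in the interiors of the two arcs between these neighbors, one in each. Then $\{a,b,z\}$ is a minimal separator, and again (S) holds. Both cases are contradictory. ∎

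**Examples 3.15.** None of the three conditions in Theorem 3.9 is redundant.

*Only (S) holds.* For $t\ge3$, the graph $K_{2,t}$ has $\ell=\mathrm{sep}=t$ and treewidth $2$.

*Only (T) holds.* Complete graphs are examples. For less obvious ones, let $H$ be the complement of an $n$-vertex graph $M$ of girth $5$, diameter $2$ and minimum degree at least $3$, such as the Petersen graph or the Hoffman–Singleton graph.

- No edge of $H$ is dominating, because its ends have a common neighbor in $M$. So $\ell(H)\le n-3$.
- The edges of $H$ form a bramble, because $M$ has no $4$-cycle. Its order is $n-2$, because $M$ has no triangle. So $\mathrm{tw}(H)=\ell(H)=n-3$.
- Since any two edges touch, one of the two components in the definition of a minimal separator is a single vertex. So $\mathrm{sep}(H)\le n-4$.

*Only (D) holds.* The graphs from the proof of Theorem 3.14 are examples. For two copies of $K_{3,3}$, the lower bound can also be checked directly. Take the class of all sets that lie in one copy and meet both of its sides. A teaching set for such a set $C$ must contain every vertex of that copy, except possibly a vertex that is the only element of $C$ on its side. So it has at least four elements. If it has exactly four, they are all negative examples and do not exclude the other copy.

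*A counterexample of treewidth 2.* Replace every second vertex of an $8$-cycle by two nonadjacent twins. This gives a planar graph $H$ of treewidth $2$, with $12$ vertices in $8$ classes. A connected dominating set meets at least six classes, and the transversals of six consecutive classes form a defense. So $\ell(H)=6$. A linked set that includes at most two whole classes omits at least six vertices. One that includes three whole classes has no further vertex, since that vertex would be cut off from one of the three classes by the other two. Thus two copies of $H$ have VC-dimension $6$ and RT-dimension $7$.

### 3.4 Locating the Strict Inequality

The criteria obtained so far involve parameters that are hard to compute. They can nevertheless be tested efficiently on connected graphs, because a shattered set of size $\ell+1$ leaves very little freedom for the rest of the graph.

**Lemma 3.16.** *Let $G$ be connected, and let $\Omega$ be a linked set of size $\ell(G)+1$. Then $G-\Omega$ has at most three components, and each of them is a thread.*

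*Proof.* Put $\ell=\ell(G)$. For $u\in\Omega$, let $\mathcal A(u)$ be the set of components of $G-\Omega$ adjacent to $u$. By (2), the set $X_u$ is tight. The components of $G-N[X_u]$ are the components of $G-\Omega$ outside $\mathcal A(u)$.

Each component $P$ of $G-\Omega$ belongs to some $\mathcal A(u)$, because $G$ is connected. It does not belong to all of them, because $|\partial P|\le\ell$. By Lemma 3.2(3), it is a thread. By Lemma 3.2(1), we also have
$$
|\mathcal A(v)\setminus\mathcal A(u)|\le1\qquad\text{for all }u,v\in\Omega. \tag{6}
$$

**Case 1:** Every $\mathcal A(u)$ has at most one element. Assume that $\mathcal A(u)=\{P\}$ and $\mathcal A(u')=\{P'\}$ with $P\neq P'$. Two vertices of $\Omega$ with no common adjacent component are adjacent. Hence $u$ and $u'$ are adjacent, and every other vertex of $\Omega$ is adjacent to one of them. Counting also one vertex each of $P$ and $P'$, we get $|\partial\{u,u'\}|\ge\ell+1$, which is impossible. So there is at most one component.

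**Case 2:** Some $\mathcal A(v)$ has two distinct elements $P,P'$. For any such $v,P,P'$, inequality (6) shows that the boundary of $\{v\}\cup P\cup P'$ contains $\Omega-v$. It also contains a vertex of each further member of $\mathcal A(v)$. Hence $|\mathcal A(v)|=2$. Call the sets $\mathcal A(v)$ of size two *pairs*.

By (6), every $\mathcal A(u)$ meets every pair. It follows that any two pairs intersect and that every component belongs to a pair. If there were four or more components, there would be at least three pairs, and all pairs would share one element $R$. A vertex $u$ with $R\notin\mathcal A(u)$ would then satisfy $|\mathcal A(u)|\ge3$, a contradiction. ∎

**Theorem 3.17.** *Given a connected graph $G$, the numbers $\mathrm{RTD}(\mathcal C_{con}(G))-\ell(G)$ and $\mathrm{VCD}(\mathcal C_{con}(G))-\ell(G)$ can be computed in polynomial time.*

*Proof.* Both numbers are $1$ for $K_1$, $K_2$ and cycles, and both are $0$ for paths with at least three vertices. We may therefore assume that some vertex has degree at least $3$, so that $\ell=\ell(G)\ge3$. Let $n$ be the number of vertices.

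*Step 1: listing candidates.* A thread with more than one vertex is determined by its first two vertices and its length, so there are $O(n^3)$ threads. Call a nonempty linked set $\Omega$ a *candidate* if $G-\Omega$ has at most three components, all of them threads. We can list the candidates in polynomial time. If there is none, both numbers are $0$, by Lemma 3.16 and Corollary 3.12.

*Step 2: computing $\ell$.* Let $\Omega$ be a largest candidate, and let $I$ be the set of inner vertices of its threads. Add to the union of these threads one neighbor in $\Omega$ for each thread, or any one vertex if there is no thread. Since $\Omega$ is linked, the result is a connected dominating set. It has at most $|I|+9$ vertices.

A connected dominating set $D$ omits at most two inner vertices of any thread. To see this, suppose that it omits $p_a,p_b,p_c$ with $a<b<c$. It contains a neighbor of $p_b$, say $p_{b-1}$. Being connected, it then lies strictly between $p_a$ and $p_b$, and it fails to dominate $p_c$.

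Hence a minimum connected dominating set $D$ satisfies $|I\setminus D|\le6$ and $|D\setminus I|\le15$. We find one by exhaustive search and obtain $\ell=n-|D|$. By Lemma 3.16, the VC-dimension is $\ell+1$ iff $|\Omega|=\ell+1$. If it is not, both numbers are $0$. Otherwise it remains to test (S) and (T).

*Step 3: testing (S).* If $S$ is a minimal separator of size $\ell$, the two components in its definition are tight. By Lemma 3.2(3), each of them is a thread. So it suffices to examine $\partial P$ for all threads $P$.

*Step 4: testing (T).* Obtain $G'$ from $G$ by suppressing the vertices of $I$, all of which have degree $2$. Then $G'$ has at most $|\Omega|+6=\ell+7$ vertices. Since $G$ is a subdivision of $G'$, we have $\mathrm{tw}(G')\le\mathrm{tw}(G)\le\max\{2,\mathrm{tw}(G')\}$. Thus (T) fails iff $\mathrm{tw}(G')\le\ell-1$.

To *eliminate* a vertex means to turn its neighborhood into a clique and then delete the vertex. By the standard characterization of treewidth, $\mathrm{tw}(G')\le\ell-1$ iff the vertices can be eliminated in an order in which each has degree at most $\ell-1$ when its turn comes. For the last $\ell$ vertices this requirement is automatic. It therefore suffices to try all sequences for the preceding vertices, of which there are at most seven. ∎

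**Corollary 3.18.** *Given a connected graph $G$ and an integer $d$, it is NP-complete to decide whether $\mathrm{RTD}(\mathcal C_{con}(G))\ge d$.*

*Proof.* Theorem 3.17 gives polynomial-time reductions in both directions between this problem and the problem of deciding whether $\ell(G)\ge d$, which is NP-complete [5]. ∎

**Directions of Future Research.** For an $n$-vertex graph whose minimum connected dominating sets have size $k$, defendability can be decided in time $n^{O(k)}$: start with all these sets and repeatedly discard those that cannot answer some attack. We do not know whether a polynomial-time algorithm exists. Lemma 3.13 shows that defendable graphs are quite restricted, and it would be interesting to have a structural description of them.
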